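# COVERAGE ERRORS OF MODEL-FREE PREDICTION INTERVALS UNDER ABSOLUTE REGULARITY

Claude

*Autonomous unpublished manuscript*

For a strictly stationary sequence with a continuous marginal and no ties, we study the probability that the next observation falls below a limit computed from the preceding $n$. If the absolute regularity coefficients $\beta(j)$ are summable, the order statistic of rank $k=\lceil (n+1)u\rceil$ has coverage $(k+b(u)+o(1))/(n+1)$, in mean over the level $u$, with an explicit function $b$. If $\beta(j)\le c_0j^{-q}$, $q>1$, and the long-run variance is bounded below, its worst error at a fixed level is $n^{-1+1/(2q)}$, up to logarithms. We then construct a randomized limit whose error is at most $M\beta(\lfloor n/M\rfloor)$. Under the same polynomial rate, its asymptotic mean square error is within any prescribed factor $1+\varepsilon$ of that of the sample quantile. Apart from the constants, no finite limit has a smaller worst-case coverage error.

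KEY WORDS: absolute regularity, conformal prediction, coverage probability, maximal coupling, prediction interval, sample quantile.

## 1. INTRODUCTION

The purpose of this paper is to determine how accurately a model-free prediction interval can attain its nominal level when the observations are absolutely regular. For independent observations, Wilks (1941) showed that the next observation falls below the $k$th order statistic with probability exactly $k/(n+1)$. Butler (1982) let the data choose the location of the interval, and Cho and Miller (1987) carried the method over to time series. Fotopoulos, Cho and Ahn (1992) considered absolutely regular sequences with $\beta(j)=O(j^{-q})$, $q>8$. They stated that the coverage converges to its nominal value, without a rate, and their simulations showed little effect of the dependence.

Order-statistic limits are now studied under the name of split conformal prediction. For dependent data see Chernozhukov, Wüthrich and Zhu (2018), Oliveira et al. (2024), and Zhai, Cheng and Wu (2026). The best bound under absolute regularity known to us is that of Barber and Pananjady (2026). They prove that the loss of coverage is at most

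$$\min_{\tau}\Big\{\frac{\tau}{n+1}+2\beta(\tau)\Big\}, \tag{1.1}$$

and that some sequences attain this bound up to a constant. This does not determine the error for a given rate of mixing, nor the error attainable by other limits.

For $\beta(j)\asymp j^{-q}$, $q>1$, the bound (1.1) has order $n^{-q/(q+1)}$. For sequences without ties we obtain three smaller orders.

| Limit | Criterion | Coverage error |
|---|---|---|
| Order statistic | Mean over levels | $n^{-1}$, with the exact coefficient |
| Order statistic | Worst case at one level, variance bounded below | $n^{-1+1/(2q)}$, up to logarithms |
| Best finite limit | Worst case at one level | $n^{-q}$ |

The last order is attained with arbitrarily small loss of asymptotic efficiency. We assume no density, Markov property or Cramér-type condition.

We now fix notation. Let $\{X_i;\,i\in\mathbf Z\}$ be strictly stationary with distribution function $F$, and put $U_i=F(X_i)$ and $N=n+1$. The order statistics of $X_1,\dots,X_n$ are $X_{1:n}\le\dots\le X_{n:n}$, and $X_{N:n}=\infty$. The departure from Wilks's formula is

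$$e_n(k)=N\,P(X_{n+1}\le X_{k:n})-k,\qquad 1\le k\le N .$$

A *stretch* is a set of consecutive observations, and $\|\cdot\|$ is the supremum norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. STATEMENT OF RESULTS

The coefficient $\beta(j)$ is the total variation distance, taken as a supremum over events, between the joint law of $(X_i;\,i\le0)$ and $(X_i;\,i\ge j)$ and the product of their laws. The following conditions will be used.

**C1.** $F$ is continuous and $P(X_0=X_j)=0$ for all $j\ge1$.

**C2.** $\sum_j\beta(j)<\infty$.

**C3.** $\beta(j)\le c_0j^{-q}$ for all $j\ge1$, where $q>1$ and $c_0\ge1$.

Under C1 and C2 define

$$\sigma^2(u)=\sum_{j\in\mathbf Z}\operatorname{Cov}\big(1\{U_0\le u\},1\{U_j\le u\}\big),\qquad b(u)=\sum_{j\ge1}\big\{P(U_j<u\mid U_0=u)-u\big\}.$$

The second series converges absolutely in $L^1(0,1)$, since its $j$th term has norm at most $\beta(j)$.

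**THEOREM 1.** *Assume C1.*

*(i) For all integers $n\ge1$ and $\tau\ge0$,*

$$\frac1N\sum_{k=1}^N\big(|e_n(k)|-2\tau\big)_+\le 2\sum_{\tau<j\le n}\beta(j).$$

*(ii) If C2 also holds, then*

$$\int_0^1\big|e_n(\lceil Nu\rceil)-b(u)\big|\,du\to0 .$$

Part (ii) is a second-order form of Wilks's formula. The absolute value is inside the integral, so the expansion holds at all but $o(n)$ individual ranks, without smoothing. It does not assert convergence at a preassigned level. The next result shows that the error at one level can be much larger than $1/n$.

**THEOREM 2.** *Fix $u\in(0,1)$, $q>1$, $c_0\ge1$ and $0<s_0<u(1-u)$, and let $k=\lceil Nu\rceil$. For all large $n$,*

$$c\,n^{-1+1/(2q)}\le\sup\big|P(X_{n+1}\le X_{k:n})-u\big|\le C\,n^{-1+1/(2q)}(\log n)^3,$$

*where the supremum is over stationary sequences satisfying C1, C3 and $\sigma^2(u)\ge s_0$.*

One can obtain nearly exact coverage by keeping only a few widely spaced observations. The content $F(T)$ of the resulting limit $T$ does not then converge to $u$. The main result is that the same coverage accuracy is compatible with almost the full precision of the sample quantile.

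**THEOREM 3.** *Fix $u\in(0,1)$, $q>1$ and $\varepsilon>0$. There are an integer $M$ and, for $n\ge M$, a randomized limit $T_n\in\{X_1,\dots,X_n\}$, selected by means of ranks only, with the following properties.*

*(i) For every stationary sequence satisfying C1,*

$$\big|P(X_{n+1}\le T_n)-u\big|\le M\,\beta(\lfloor n/M\rfloor).$$

*(ii) If C3 also holds, for some $c_0$, then*

$$\lim_n nE\{F(T_n)-u\}^2\le(1+\varepsilon)\sigma^2(u),\qquad\text{while}\qquad \lim_n nE\{F(X_{\lceil nu\rceil:n})-u\}^2=\sigma^2(u).$$

Thus the term $\tau/(n+1)$ in (1.1) disappears, with $\tau$ proportional to $n$. The error is exponentially small under geometric mixing. It is exactly zero whenever the range of dependence is less than $\lfloor n/M\rfloor$.

Part (i) is best possible, apart from its constants, for every rate of mixing.

**THEOREM 4.** *Let $u\in(0,1)$ and $A=\lceil17/u\rceil$, and let $\bar\beta$ be a nonincreasing sequence in $[0,1]$. For every $n$ and every finite-valued, possibly randomized, statistic $T_n$ of $X_1,\dots,X_n$, there is a stationary sequence satisfying C1 and $\beta(j)\le\bar\beta(j)$ for all $j$, such that*

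$$\big|P(X_{n+1}\le T_n)-u\big|\ge\frac{\bar\beta(An)}{2A}.$$

In particular, the minimax coverage error of finite limits under C1 and C3 has exact order $n^{-q}$.

## 3. APPLICATIONS IN PREDICTION

**The usual interval.** For a Gaussian sequence with correlations $\rho_j$ that satisfies C2,

$$b(u)=\sum_{j\ge1}\Big\{\Phi\Big(\Phi^{-1}(u)\sqrt{\tfrac{1-\rho_j}{1+\rho_j}}\Big)-u\Big\},\qquad b(1-u)=-b(u).$$

If the correlations are nonnegative and not all zero, then $b(u)<0$ for $u>1/2$. In the sense of Theorem 1(ii), the equal-tailed interval then loses $2|b(u)|/(n+1)$ of its coverage. For $\rho_j=2^{-j}$ one finds $b(0.95)\approx-0.22$, so this leading term is about $0.004$ for a 90% interval with $n=100$.

**The limit of Theorem 3.** We combine cross-validation with a gap (Burman, Chow and Nolan, 1994; see also Jiang et al., 2026) with a randomized telescoping sum, in the spirit of Rhee and Glynn (2015). The last step takes one observation per block, as in Dunn, Wasserman and Ramdas (2023).

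Choose integers $r>10q/(q-1)$ and $L_1\ge L>6$ such that

$$\frac{11r}{L-6}\le\frac{\min(u,1-u)}2,\qquad M:=L_1+rL+r+1\le(1+\varepsilon)(L_1-3). \tag{3.1}$$

Put $m=\lfloor n/M\rfloor$ and $\eta=n^{-2/r}$. Cut the first $Mm$ observations into $M$ blocks of length $m$. Form $r+1$ successive groups, each followed by one unused block. The first group has $L_1$ blocks, and group $s$ has $L_s=L$ blocks for $s\ge2$.

The procedure starts at stage 1 with level $v_1=u$. Stage $s\le r$ uses group $s$, whose blocks have empirical distribution functions $F_1,\dots,F_{L_s}$. We suppress $s$ where possible. Let $\mathcal J_l$ consist of all block indices other than $l-1,l,l+1$, counted modulo $L_s$, and set

$$G_l=\frac1{L_s-3}\sum_{j\in\mathcal J_l}F_j,\qquad Q_l=G_l^{-1}(v_s),\qquad \epsilon_l=\max\Big(\eta,\max_{j,j'\in\mathcal J_l}\|F_j-F_{j'}\|\Big).$$

Draw $l$ uniformly. With probability $1-\epsilon_l$, stop and put $T_n=Q_l$. Otherwise go to stage $s+1$, with level

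$$v_{s+1}=v_s+\frac{D_s}{\bar\epsilon_s},\qquad D_s=\frac1{L_s}\sum_l(1-\epsilon_l)\{v_s-F_l(Q_l)\},\qquad \bar\epsilon_s=\frac1{L_s}\sum_l\epsilon_l. \tag{3.2}$$

If stage $r+1$ is reached, take the first observation from each of the $L$ blocks of the last group. Let $T_n$ be their order statistic of rank $\lfloor(L+1)v_{r+1}+V\rfloor$, where $V$ is an independent uniform variable on $[0,1)$.

Each stage passes its estimated coverage error on to the next. Lemma 5 and (3.1) give $|v_s-u|\le\min(u,1-u)/2$, so all the quantiles and ranks are well defined. The constants are large and have not been optimized.

**Two-sided intervals.** The location of the interval may be chosen from the data, as in Butler's method. Compute any estimate $\hat\delta\in[a,1-\gamma-a]$, $a>0$, from a pilot stretch that precedes the first group and is separated from it by an unused block. Replace $\min(u,1-u)$ in (3.1) by $\min(a,\gamma)$. Run the procedure from $v_1=\hat\delta$ and from $v_1=\hat\delta+\gamma$, with the same random draws.

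The $\epsilon_l$ do not depend on the level, so the two runs stop together. By Lemma 5 their levels do not cross, so the two limits are ordered. The proof of Theorem 3(i) then shows that the interval between them has coverage within $2M\beta(m)$ of $\gamma$.

## 4. PROOFS

The argument is arranged as follows.

i) Lemmas 1 and 2 show that ranks are evenly spread down to the scale of a single rank. With a coupling argument they give Theorem 1.

ii) Lemmas 3 and 4 are a deviation bound and a bound on concentration functions. They give the upper bound of Theorem 2.

iii) Lemma 5 is a deterministic bound for cross-validation. With Lemma 3 it gives Theorem 3.

iv) Lemma 6 supplies the examples for both lower bounds.

Under C1 the $X_i$ and the $U_i$ are almost surely in the same order. Except in the examples, we therefore work with the uniform variables $U_i$. We use two known facts.

**(A)** The joint law of $p$ stretches at mutual distance at least $g$ is within $(p-1)\beta(g)$ of the product law in total variation. Hence a stretch and the set of all observations at distance at least $g$ from it, on both sides, are within $3\beta(g)$ of being independent. The $p$ stretches can also be replaced by independent copies, each differing from its original with probability at most $\beta(g)$ (Berbee, 1979).

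**(B)** On an enlarged space there is a copy $(U_j';\,j\ge1)$ of $(U_j;\,j\ge1)$, independent of $(U_j;\,j\le0)$, such that $\kappa=\sup\{j\ge1:U_j\ne U_j'\}$ satisfies $P(\kappa\ge j)=\beta(j)$ for all $j\ge1$. Here $\sup\emptyset=0$. See Goldstein (1979), Berbee (1979), or Rio (2017, Chapter 5). The same holds with time reversed.

Under C3 we also have

$$\sum_{j\ge1}\min(d,\beta(j))\le Cd^{1-1/q},\qquad 0<d\le1. \tag{4.1}$$

**LEMMA 1.** *Assume C1 and $\beta(j)\to0$. Let $S_n(v)$ count the $U_j<v$ in a stretch of length $N$ from which a bounded number of indices has been removed. For any nonrandom $f_n:\mathbf Z\to[-1,1]$ and any interval $J\subset[0,1]$,*

$$E\Big|\int_J\big\{f_n(S_n(v))-f_n(\lceil Nv\rceil)\big\}\,dv\Big|\to0 .$$

PROOF. Divide $[0,1)$ into cells $B$ of length $d=1/\lceil n^{3/4}\rceil$, and put $\lambda=Nd$. Let $\mathcal P_B$ be the set of sample values in $B$. We first couple each $\mathcal P_B$, separately, with a Poisson process $\mathcal Q_B$ of intensity $N$ on $B$, so that

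$$\sum_BE|\mathcal P_B\triangle\mathcal Q_B|=o(N). \tag{4.2}$$

Fix $p$ and $g$. Keep blocks of length $p$ separated by gaps of length $g$, and replace them by independent copies as in (A). For one block, let $\mu_B$ be the expectation of its number of points in $B$ on the event that this number is at least two. By C1,

$$\sum_B\mu_B\le\sum_{1\le j\ne j'\le p}P(|U_j-U_{j'}|\le d)\to0 .$$

On the event that the block has exactly one point in $B$, that point has a subprobability density at most $p$, of mass $pd-\mu_B$. The block's configuration in $B$ is therefore within $C(\mu_B+p^2d^2)$, in total variation, of a Poisson process of intensity $p$. Under a maximal coupling, the expected size of the symmetric difference has a bound of the same form.

Superpose the blocks, and add independent Poisson points to reach intensity $N$. The sum in (4.2) is then at most $N\{2g/p+2\beta(g)+o(1)\}$. Since $p$ and $g$ are arbitrary, (4.2) can be achieved.

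Now fix a cell, drop it from the notation, and put

$$\Psi=\max_{0\le a\le N}\Big|N\int_Bf_n\big(a+|\mathcal P\cap[0,v)|\big)\,dv-\sum_{k=0}^{|\mathcal P|-1}f_n(a+k)\Big| .$$

Measure spacings starting from the left end of the cell. Those of $\mathcal Q$ are the first $|\mathcal Q|$ terms of a sequence $E_k/N$, $k\ge0$, where the $E_k$ are independent standard exponential variables.

Let $\epsilon$ be small, and suppose that $|\mathcal P\triangle\mathcal Q|\le\epsilon\lambda$ and $\big||\mathcal Q|-\lambda\big|\le\epsilon\lambda$. Then all but at most $2\epsilon\lambda$ spacings of either set are also spacings of the other. Let $I$ index the common spacings in $\mathcal Q$, and let $\varphi(k)$ be the corresponding index in $\mathcal P$. We have

$$\Psi\le\max_a\Big|\sum_{k\in I}f_n(a+\varphi(k))(E_k-1)\Big|+\Big(\lambda-\sum_{k\in I}E_k\Big)+2\epsilon\lambda. \tag{4.3}$$

The map $\varphi$ is increasing, so $(I,\varphi)$ is determined by $|\mathcal P|$, $|\mathcal Q|$ and the omitted indices. There are thus at most $n^C\exp\{C\lambda\epsilon\log(1/\epsilon)\}$ possible triples $(a,I,\varphi)$.

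For each fixed triple, Bernstein's inequality shows that the first sum in (4.3), and also $\sum_{k\in I}(E_k-1)$, are at most $\epsilon^{1/4}\lambda$ in absolute value, except with probability $4\exp(-c\sqrt\epsilon\,\lambda)$. Since $\lambda/\log n\to\infty$, for small $\epsilon$ these bounds hold for all triples with probability tending to one. In that case $\Psi\le7\epsilon^{1/4}\lambda$.

In every case $\Psi\le\lambda+|\mathcal Q|+|\mathcal P\triangle\mathcal Q|$. It follows that, uniformly over cells,

$$E\Psi\le7\epsilon^{1/4}\lambda+(1+3/\epsilon)E|\mathcal P\triangle\mathcal Q|+o(\lambda).$$

By (4.2), and since $\epsilon$ is arbitrary, $\sum_BE\Psi_B=o(N)$. Let $[v_0,v_1)$ be the union of the cells contained in $J$. Adding over these cells gives

$$E\Big|N\int_{v_0}^{v_1}f_n(S_n(v))\,dv-\sum_{S_n(v_0)\le k<S_n(v_1)}f_n(k)\Big|=o(N).$$

The Glivenko–Cantelli theorem for ergodic sequences completes the proof. ∎

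For an integer $d$ write

$$f^{[d]}(a)=\sum_kf(k)\big(1\{a-d\le k\}-1\{a\le k\}\big).$$

This is the sign of $d$ times a sum of $|d|$ translates of $f$.

**LEMMA 2.** *Under the conditions of Lemma 1, let $R^{(n)}$ be the rank of $U_0$ in a stretch of length $N$ containing it. Let $Z$ be a fixed random variable with $|Z|\le1$. Let $Y_n\in[0,1]$ be a function of $(U_j;\,|j|\ge g_n)$, where $g_n\to\infty$. Then, for each integer $d$,*

$$E\Big[ZY_n\big\{f_n^{[d]}(R^{(n)})-d\,f_n(\lceil NU_0\rceil)\big\}\Big]\to0 .$$

PROOF. It suffices to treat $f_n(R^{(n)}+l)-f_n(\lceil NU_0\rceil)$ for fixed $l$. Fix $g$ and put $\xi=(U_j;\,|j|\ge g)$. Passing to subsequences, we may assume that the part of the stretch with $|j|<g$ does not depend on $n$. Then $R^{(n)}=K+S_n(U_0)$, where $S_n$ counts the observations with $|j|\ge g$, and $K$ is a fixed variable with finitely many values.

By (A), the singular part of the law of $(U_0,\xi)$ with respect to the product law has mass at most $3\beta(g)$. It contributes at most $6\beta(g)$. For large $n$ the absolutely continuous part contributes

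$$\sum_aE\Big[Y_n\int_0^1w_a(v,\xi)\big\{f_n(a+l+S_n(v))-f_n(\lceil Nv\rceil)\big\}\,dv\Big].$$

Here $w_a$ is the density of that part multiplied by $E[Z1\{K=a\}\mid U_0=v,\xi]$. It is integrable and does not depend on $n$.

Approximate $w_a$ in $L^1$ by finite sums of terms $1_J(v)y(\xi)$ with $y$ bounded. Each such term contributes $o(1)$ by Lemma 1, because a fixed translation of $f_n$ changes $\int_Jf_n(\lceil Nv\rceil)dv$ by $O(1/N)$. Finally let $g\to\infty$. ∎

**LEMMA 3.** *Assume C1 and C3, and let $n\ge3$ and $1/n\le d\le1$. For a stretch of length at most $n$, let $\Omega(d)$ be the supremum of $|\sum_i(1_J(U_i)-|J|)|$ over intervals $J\subset[0,1]$ of length at most $d$. Then*

$$P(\Omega(d)>x)\le Cn\,(x/\log n)^{-q-1}\qquad\text{for }x\ge C\big\{(nd^{1-1/q}\log n)^{1/2}+\log n\big\},$$

*where $C$ depends only on $q$ and $c_0$.*

PROOF. We may assume $x\le n$. At an additive cost of 2, it suffices to consider the $O(n^2)$ intervals of length at most $3d$ whose endpoints are multiples of $1/n$.

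Use blocks of length $p=\lfloor ax/\log n\rfloor$, with $a$ a small constant. By (A), the even blocks are within $(n/p)\beta(p)$ of being independent, and so are the odd blocks. By (4.1), the variance of a block sum is at most $Cd^{1-1/q}$ times the length of the block.

For independent blocks and one interval, Bernstein's inequality gives the bound $2\exp\{-cx^2/(nd^{1-1/q}+px)\}$. This is at most $2n^{-q-2}$ if $a$ is small and the constant in the condition on $x$ is large. The total is at most $Cn^{-q}+Cnp^{-q-1}$, as required. ∎

The next proof expands the characteristic function in a manner related to Tikhomirov (1980).

**LEMMA 4.** *Assume C1, C3 and $\sigma^2(v)\ge s_0/2>0$. Let $S_\nu=\sum_{j=1}^\nu(1\{U_j<v\}-v)$. Then, for $h\ge1$,*

$$\sup_xP(|S_\nu-x|\le h)\le C\big(h\nu^{-1/2}+h^{-q}\big),$$

*where $C$ depends only on $q$, $c_0$ and $s_0$.*

PROOF. Fix $2<p<\min(3,q+1)$. The Rosenthal inequality for bounded mixing sequences gives $E|S_\ell|^p\le C\ell^{p/2}$, with $C$ depending only on $p,q,c_0$ (Rio, 2017, Theorem 6.3). Also $\operatorname{Var}(S_\ell)/\ell\to\sigma^2(v)$, uniformly under C3. Taylor's formula therefore gives constants $a,t_0>0$ and $\rho\in(0,1/2)$ such that

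$$|Ee^{itS_\ell}|\le1-2\rho\qquad\text{for }0<|t|\le t_0,\quad \ell=\lceil a/t^2\rceil .$$

Put $\epsilon=\rho/8$ and $g=\lfloor\epsilon/|t|\rfloor$, reducing $t_0$ so that $g\ge1$. Divide the stretch into periods, each a block of length $\ell$ followed by a gap of length $g$, and a final remainder. Each gap contributes to $e^{itS_\nu}$ a factor $1+\zeta$ with $|\zeta|\le\epsilon$.

Let $\psi_j$ be the modulus of the characteristic function for $j$ periods followed by the remainder. Expand the gap factors from left to right, stopping at the first gap where the term 1 is chosen. Across that gap the expectation factorizes, with error at most $2\beta(g)$ times the supremum of the integrand. Thus

$$\psi_j\le(1-2\rho)\psi_{j-1}+\sum_{i=1}^{j-1}\epsilon^i\psi_{j-1-i}+\epsilon^j+4\beta(g).$$

Induction from $\psi_0\le1$ gives $\psi_j\le(1-\rho)^j+4\beta(g)/\rho$. Hence $|Ee^{itS_\nu}|\le Ce^{-c\nu t^2}+C|t|^q$ for $|t|\le t_0$.

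Esseen's (1968) inequality bounds the required supremum by $Ch\int_{|t|\le1/h}|Ee^{itS_\nu}|\,dt$. This proves the claim for $h\ge1/t_0$. For smaller $h$ it is trivial. ∎

**LEMMA 5.** *In stage $s\le r$ of the procedure in Section 3, let $\delta_s=\max_{j,j'}\|F_j-F_{j'}\|$. For all data without ties and all $v_s\in(0,1)$,*

$$|D_s|\le\frac{11\delta_s}{L_s},\qquad |v_{s+1}-v_s|\le\frac{11}{L_s-6}.$$

PROOF. Drop the index $s$, and let $\bar F$ be the mean of all the $F_j$. Then $\|G_l-\bar F\|\le3\delta/L$. Since there are no ties, $\delta\ge1/m$ and

$$0\le G_l(Q_l)-v\le\frac1{(L-3)m}\le\frac{2\delta}L .$$

Hence $|\bar F(Q_l)-v|\le5\delta/L$ for every $l$. By monotonicity,

$$\bar F(\min_lQ_l)\le\frac1L\sum_lF_l(Q_l)\le\bar F(\max_lQ_l),$$

so that $|\sum_l\{v-F_l(Q_l)\}|\le5\delta$.

A pair of blocks attaining $\delta$ lies in $\mathcal J_l$ for all but at most six $l$. Apart from these exceptions, $\epsilon_l=\max(\eta,\delta)$. At an exception, $\epsilon_l$ differs from this value by at most $\delta$. Therefore $L|D|\le5\delta+6\delta$ and $L\bar\epsilon\ge(L-6)\delta$. ∎

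For the examples, let each integer be a *starting time* independently with probability $\theta$. Let $a_t\ge0$ be the time elapsed at $t$ since the most recent starting time. Attach independent, identically distributed labels to the integers, independently of the starting times.

**LEMMA 6.** *Fix an integer $h\ge1$. Suppose $X_t$ is a fixed function of $\min(a_t,h)$, the label at $t$ and, when $a_t<h$, the label at $t-a_t$. Then $\beta(j)\le2\theta h$ for all $j\ge1$, and $\beta(j)=0$ for $j\ge h$.*

PROOF. The variable $X_t$ depends only on the inputs at $t-h+1,\dots,t$, which proves the second claim. Erasing all nonpositive starting times makes $(X_t;\,t\ge1)$ independent of the past. It changes this sequence with probability at most $\theta h$. The first claim follows from the triangle inequality. ∎

We turn to the theorems.

**PROOF OF THEOREM 1.** We exchange the position of the predicted observation with each other position, an idea taken from Barber and Pananjady (2026). Where they delete a block of fixed length, we use (B).

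Let $A_i$ be the rank of $U_0$ among $U_{1-i},\dots,U_{N-i}$, and let $R=A_N$. By stationarity and C1,

$$P(X_{n+1}\le X_{k:n})=P(R\le k),\qquad\sum_{i=1}^NP(A_i\le k)=k .$$

Obtain $A_i'$ from $A_i$ by replacing $(U_j;\,j\ge1)$ as in (B). Obtain $R_i'$ from $R$ by replacing $(U_j;\,j\le-i)$ with a copy $(U_j'')$ independent of $(U_j;\,j>-i)$, using (B) in reverse. Call the coupling time of this second replacement $\kappa_i$.

Both $A_i'$ and $R_i'$ are the rank of the last member of a stretch of length $i$, pooled with an independent stretch of length $N-i$. They therefore have the same law. Moreover,

$$|A_i-A_i'|\le\min(\kappa,n),\qquad |R-R_i'|\le\min(\kappa_i,n).$$

(i) Choose $i$ uniformly and join the two couplings along this common law. This couples $R$ with a variable $R^*$ that is uniform on $\{1,\dots,N\}$, and

$$E(|R-R^*|-2\tau)_+\le2E(\min(\kappa,n)-\tau)_+=2\sum_{\tau<j\le n}\beta(j).$$

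For each $k$,

$$N^{-1}(|e_n(k)|-2\tau)_+\le P(R\le k<R^*-2\tau)+P(R^*+2\tau\le k<R).$$

Summing over $k$ proves (i).

(ii) Let $f=f_n$ be bounded by 1 and vanish outside $\{1,\dots,N\}$. The equality in law of $A_i'$ and $R_i'$ gives

$$\frac1N\sum_kf(k)e_n(k)=\frac1N\sum_{i=1}^N\Big\{Ef^{[A_i-A_i']}(A_i)-Ef^{[R-R_i']}(R)\Big\}. \tag{4.4}$$

Each expectation is bounded by $E\kappa<\infty$. It is thus enough to evaluate them along arbitrary sequences $i=i_n$ with $i\to\infty$ and $N-i\to\infty$.

On $\{\kappa\le N-i\}$ we have

$$A_i-A_i'=D:=\sum_{j\ge1}\big(1\{U_j<U_0\}-1\{U_j'<U_0\}\big).$$

Here $|D|\le\kappa$ and $E(D\mid U_0)=b(U_0)$. Apply Lemma 2 with $Z=1\{D=d\}$ and $Y_n=1$, and sum over $d$ by dominated convergence. This gives

$$Ef^{[A_i-A_i']}(A_i)=\int_0^1b(v)f(\lceil Nv\rceil)\,dv+o(1). \tag{4.5}$$

On $\{\kappa_i\le N-i\}$ we have $R-R_i'=\tilde D_i(U_0)$, where

$$\tilde D_i(v)=\sum_{j\le-i}\big(1\{U_j<v\}-1\{U_j''<v\}\big).$$

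This step function is bounded by $\kappa_i$ and has at most $2\kappa_i$ jumps. Also $E\tilde D_i(v)=0$ for each fixed $v$.

Consider a fixed event concerning the function $\tilde D_i$. Its conditional probability given $(U_j)$ is the shift by $i$ of a fixed function of $(U_j)$. That probability is therefore within $o(1)$, in $L^1$, of a function $Y_n\in[0,1]$ of $(U_j;\,|j+i|\le i/2)$. Consequently Lemma 2 applies with the indicator of the event as a weight. By (A), the event is also asymptotically independent of $U_0$ in total variation.

Divide $[0,1]$ into $K$ equal intervals $J$, with midpoints $v_J$. The probability that $\tilde D_i$ jumps in the interval containing $U_0$ is at most $2E\kappa/K+o(1)$. Since $\kappa$ is integrable, we may replace $\tilde D_i(U_0)$ by $\tilde D_i(v_J)$ on $\{U_0\in J\}$, with an error that vanishes as $n\to\infty$ and then $K\to\infty$. For each $J$, Lemma 2 yields

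$$E\Big[1_J(U_0)f^{[\tilde D_i(v_J)]}(R)\Big]=E\tilde D_i(v_J)\int_Jf(\lceil Nv\rceil)\,dv+o(1)=o(1).$$

Thus $Ef^{[R-R_i']}(R)\to0$.

Let $b_n(k)$ be the mean of $b$ over $((k-1)/N,k/N]$. By (4.4) and (4.5), $N^{-1}\sum_kf_n(k)\{e_n(k)-b_n(k)\}\to0$. Take $f_n$ to be the sign of $e_n-b_n$. Since $b_n(\lceil N\cdot\rceil)\to b$ in $L^1$, part (ii) follows. ∎

**PROOF OF THEOREM 2.** *Upper bound.* Put $Q=U_{k:n}$, and let $V$ be an independent uniform variable. Since $\sum_{i\le n}P(U_i\le Q)=k$, it suffices to bound

$$|P(U_i\le Q)-P(V\le Q)|$$

uniformly in $1\le i\le N$. Fix $i$, and put $g=\lceil n^{1/q}\rceil$, $x=k-nu\in(0,2)$ and

$$H_l(v)=\sum_{1\le j\le n,\ |j-i|\ge lg}\big(1\{U_j<v\}-u\big).$$

For $W\in\{U_i,V\}$, the event $\{W\le Q\}$ equals $\{H_0(W)<x\}$. By (A),

$$|P(H_1(U_i)<x)-P(H_1(V)<x)|\le3\beta(g)\le C/n .$$

It remains to bound the probability of the event $\mathcal E$ that exactly one of $H_0(W)<x$ and $H_1(W)<x$ holds. Put $d=n^{-1/2}\log n$ and $J=[u-d,u+d]$.

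First suppose that $y<n(W-u)\le2y$, where $nd\le y\le n$. On $\mathcal E$, one of the nondecreasing functions $H_0,H_1$ is less than 2 at $u+y/n$. Remove from it the terms with $|j-i|<y/16$. For large $n$ the remaining sum is less than $y/4$, while its mean is at least $y/2$. By (A) and Lemma 3, these events occur together with probability at most

$$C\beta(\lceil y/16\rceil)+C\,\frac yn\,n\,(y/\log n)^{-q-1}\le Cy^{-q}(\log n)^{q+1}.$$

The case $W<u-d$ is symmetric. Summing over dyadic $y$ gives

$$P(\mathcal E,\,W\notin J)\le Cn^{-q/2}\log n=o(n^{-1+1/(2q)}), \tag{4.6}$$

since $q+1/q>2$.

Now consider $W\in J$. Split $H_{l-1}-H_l$ into its terms with $j<i$ and those with $j\ge i$. Let $\Gamma_l$ be the sum of the suprema over $J$ of the absolute values of these two parts. Each part is monotone in $v$, with variance at most $Cg$ and mean at most $gd$ in absolute value. Hence $E\Gamma_l\le C\sqrt g$.

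Moreover,

$$E[\Gamma_l;\,W\in J]\le Cd\sqrt g. \tag{4.7}$$

For $W=V$ this follows from independence. For $W=U_i$, use (B) on each side of $i$ to replace the observations by copies independent of $U_i$. Each part changes by at most $\kappa+1$, and by (4.1),

$$E[\kappa;\,U_i\in J]\le\sum_j\min(2d,\beta(j))\le Cd^{1-1/q}\le Cd\sqrt g .$$

Choose $\tau=C\sqrt g$ with $\tau\ge\max(\sqrt g,3E\Gamma_l)$ for all $l$, and put $p=\lceil\log n\rceil$. The variables $\Gamma_2,\Gamma_4,\dots,\Gamma_{2p}$ depend on at most $2p$ stretches at mutual distance at least $g$. By (A) and Markov's inequality, all of them exceed $\tau$ with probability at most $3^{-p}+2p\beta(g)\le C(\log n)/n$.

On $\mathcal E\cap\{W\in J\}$ we have $|H_1(W)-x|\le\Gamma_1$. If in addition $\Gamma_l\le\tau$ for an even $l\le2p$, then

$$|H_l(W)-x|\le\tau+\Gamma_1+\dots+\Gamma_{l-1}. \tag{4.8}$$

The function $H_l$ is within $3\beta(g)$ of being independent of $(W,\Gamma_1,\dots,\Gamma_{l-1})$. It is a sum over at most two stretches, which are within $\beta(g)$ of being independent, and one of which has length at least $n/3$.

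By (4.1), $|\sigma^2(v)-\sigma^2(u)|\le Cd^{1-1/q}$ on $J$. Lemma 4 therefore gives

$$P(|H_l(v)-x|\le h)\le Ch/\sqrt n\qquad(v\in J,\ h\ge\sqrt g).$$

By (4.7), the probability that $W\in J$ and (4.8) holds is at most $C/n+Cpd\sqrt{g/n}$. Summing over $l$ and adding (4.6) gives $P(\mathcal E)\le Cn^{-1}\sqrt g(\log n)^3$. All constants are uniform over the stated class.

*Lower bound.* Use Lemma 6 with $h=\lfloor n^{1/(2q)}\rfloor$ and $2\theta h=n^{-1/2}$. Let the label at $t$ be an independent pair $(Y_t,Z_t)$. Here $Y_t$ is uniform on $[0,1]$, and $Z_t$ has density $u$ on $[-2,-1]$ and $1-u$ on $[2,3]$. Define two sequences by

$$X_t^\pm=\begin{cases}Y_{t-a_t}\pm n^{-9}a_t,&a_t<h,\\ Z_t,&a_t\ge h.\end{cases}$$

Both satisfy C1 and C3. For large $n$ both have $\sigma^2(u)\ge u(1-u)-2h/\sqrt n\ge s_0$.

Let $R^\pm$ be the rank of $X_N^\pm$ among the first $N$ observations. If $a_N\ge h$, then $R^+=R^-$. If $a_N<h$, then $R^+=R^-+a_N$, except on an event of probability $O(n^{-6})$ on which two of the relevant $Y_t$ are within $2hn^{-9}$ of each other. Therefore

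$$P(R^-\le k)-P(R^+\le k)\ge P\big(h/2\le a_N<h,\ k-h/2<R^-\le k\big)-O(n^{-6}).$$

The event $h/2\le a_N<h$ has probability at least $c/\sqrt n$. Given this event, the number $\nu$ of $t\in\{1,\dots,n\}$ with $a_t<h$ has mean at most $h+n\theta h\le2\sqrt n$. Thus $\nu\le4\sqrt n$ with conditional probability at least $1/2$.

Given the starting times and the $Y_t$, the rank $R^-$ is a binomial $(n-\nu,u)$ variable plus a constant in $[1,\nu+1]$. When $\nu\le4\sqrt n$, the de Moivre–Laplace theorem gives each integer in $(k-h/2,k]$ probability at least $c/\sqrt n$. The two coverages therefore differ by at least $ch/n$, and one of them is at least $ch/(2n)$ from $u$. ∎

**PROOF OF THEOREM 3.** Let $\pi_s=\prod_{t<s}\bar\epsilon_t$ be the probability, given the data, of reaching stage $s$.

(i) Equation (3.2) can be written

$$\pi_sv_s=\frac{\pi_s}{L_s}\sum_l(1-\epsilon_{s,l})F_{s,l}(Q_{s,l})+\pi_{s+1}v_{s+1}.$$

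Summing over $s$ gives the identity

$$v_1=\sum_{s=1}^r\frac{\pi_s}{L_s}\sum_l(1-\epsilon_{s,l})F_{s,l}(Q_{s,l})+\pi_{r+1}v_{r+1}. \tag{4.9}$$

The variables $\pi_s$, $\epsilon_{s,l}$ and $Q_{s,l}$ depend only on observations at distance more than $m$ from block $l$ of group $s$. By (A), replacing $F_{s,l}$ by $F$ changes the expectation of the $s$th term by at most $3\beta(m)$. After this replacement, that expectation is the contribution of stage $s$ to $EF(T_n)$.

The $L$ observations used in the last stage are within $L\beta(m)$ of being independent of each other and of the earlier data. Under independence, Wilks's formula shows that this stage contributes exactly $E[\pi_{r+1}v_{r+1}]$ to $EF(T_n)$.

Finally, the last $m$ observations are unused, so $|P(X_{n+1}\le T_n)-EF(T_n)|\le\beta(m)$. Taking expectations in (4.9), we obtain

$$|P(X_{n+1}\le T_n)-Ev_1|\le(3r+L+1)\beta(m)\le M\beta(m).$$

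The argument also allows $v_1$ to depend on a pilot stretch, as in Section 3.

(ii) Work with the uniform variables. Let $\Delta$ be the maximum, over the $M$ blocks, of $\sup_v|F_j(v)-v|$. Let $\omega$ be the largest increment, in absolute value, of any $F_j(v)-v$ over an interval of length at most $n^{-1/4}$. Put $\mathcal G=\{\Delta\le n^{-1/4}\}$ and $a=(q-1)/(5q)$. Integrating the bound of Lemma 3 gives

$$E\Delta^2\le\frac{C\log n}n,\qquad E\omega^2+E[\Delta^2;\mathcal G^c]\le Cn^{-1-a}. \tag{4.10}$$

By the choice of $r$, we have $2/r<a<1/4$. For large $n$, therefore, every $\epsilon_{s,l}$ equals $\eta$ on $\mathcal G$. Also $|Q_{s,l}-v_s|\le\Delta$ always.

Each block belongs to exactly $L_s-3$ of the sets $\mathcal J_l$, so $\sum_l(G_l-F_l)=0$ identically. On $\mathcal G$,

$$\big|v_s-F_l(Q_l)-(G_l-F_l)(v_s)\big|\le2\omega+1/m .$$

The leading terms in $D_s$ thus cancel, leaving $|D_s|\le2\omega+1/m$ on $\mathcal G$. Off $\mathcal G$, Lemma 5 gives $|D_s|\le C\Delta$. By (4.10),

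$$ED_s^2\le Cn^{-1-a}.$$

For $2\le s\le r$ we use $\pi_s\le\bar\epsilon_t$ for $t<s$, together with $\bar\epsilon_t\ge\eta$, to obtain

$$\pi_s(Q_{s,l}-u)^2\le C\bar\epsilon_1\Delta^2+C\eta^{-1}\sum_{t<s}D_t^2 .$$

The expectation is $O(\eta n^{-1}\log n+\eta^{-1}n^{-1-a})=o(1/n)$. By (A), the last stage is reached with probability

$$E\pi_{r+1}\le\prod_{s\le r}E\max(\eta,\delta_s)+r\beta(m)\le(2\eta)^r+Cn^{-q}=o(1/n).$$

Only the first stage remains. There the factor $1-\epsilon_l$ may be dropped, since $E[\epsilon_l\Delta^2]=o(1/n)$. We have the Bahadur representation

$$Q_l-u=-\{G_l(u)-u\}+\mathcal R_l ,$$

where $|\mathcal R_l|\le\omega+1/m$ on $\mathcal G$ and $|\mathcal R_l|\le2\Delta$ everywhere. Hence $E\mathcal R_l^2=o(1/n)$.

The function $G_l$ is based on at most two stretches, of total length $(L_1-3)m$. Since the covariances are summable,

$$nE\{F(T_n)-u\}^2\to\frac M{L_1-3}\,\sigma^2(u)\le(1+\varepsilon)\sigma^2(u).$$

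The same representation for the whole sample gives the limit $\sigma^2(u)$ for the sample quantile. ∎

**PROOF OF THEOREM 4.** Put $h=An$ and $\theta=\bar\beta(h)/(2h)$; we may assume $\theta>0$. Let $P_h$ be the uniform law on $[0,1]$, and let $\gamma_0$ be the coverage of $T_n$ for independent observations from $P_h$. If $\gamma_0<3u/4$, this sequence already proves the claim. Assume therefore that $\gamma_0\ge3u/4$.

For $0\le a<h$, let $P_a$ be uniform on $[x_a,x_a+1]$. Take $x_a=0$ for $a<n$. For $a\ge n$, choose $x_a$ recursively so large that $P(T_n\ge x_a)\le u/4$ when the sample has law $P_{a-n}\otimes\dots\otimes P_{a-1}$. This is possible because $T_n$ is finite.

Given the starting times, let the $X_t$ be independent with laws $P_{\min(a_t,h)}$. This sequence satisfies C1, and $\beta(j)\le\bar\beta(j)$ by Lemma 6. Let $\gamma_1$ be its coverage. There are three cases.

- If $a_N\ge h+n$, the conditional coverage is $\gamma_0$.
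- If $n\le a_N<h$, the conditional coverage is at most $u/4$. This event has probability at least $(h-n)\theta/2$, since $\theta h\le1/2$.
- The other values of $a_N$ have total probability at most $2n\theta$.

Since $(A-1)u\ge16$, it follows that

$$\gamma_0-\gamma_1\ge\frac{(h-n)\theta u}4-2n\theta\ge2n\theta=\frac{\bar\beta(An)}A .$$

One of $\gamma_0$ and $\gamma_1$ is therefore at least $\bar\beta(An)/(2A)$ from $u$. ∎

## References

Barber, R.F. and Pananjady, A. (2026). Predictive inference for time series: why is split conformal effective despite temporal dependence? *Proc. Mach. Learn. Res.*, 313, 1–24. arXiv:2510.02471.

Berbee, H.C.P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112, Amsterdam.

Burman, P., Chow, E. and Nolan, D. (1994). A cross-validatory method for dependent data. *Biometrika*, 81, 351–358.

Butler, R.W. (1982). Nonparametric interval and point prediction using data trimmed by a Grubbs-type outlier rule. *Ann. Statist.*, 10, 197–204.

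Chernozhukov, V., Wüthrich, K. and Zhu, Y. (2018). Exact and robust conformal inference methods for predictive machine learning with dependent data. *Proc. Mach. Learn. Res.*, 75, 732–749.

Cho, S. and Miller, R.B. (1987). Model-free one-step-ahead prediction intervals: asymptotic theory and small sample simulations. *Ann. Statist.*, 15, 1064–1078.

Dunn, R., Wasserman, L. and Ramdas, A. (2023). Distribution-free prediction sets for two-layer hierarchical models. *J. Amer. Statist. Assoc.*, 118, 2491–2502.

Esseen, C.G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 9, 290–308.

Fotopoulos, S.B., Cho, S. and Ahn, S.K. (1992). Deviations between sample quantiles and empirical processes under absolute regular properties. Institute of Statistics Mimeo Series 2084, University of North Carolina.

Goldstein, S. (1979). Maximal coupling. *Z. Wahrsch. Verw. Gebiete*, 46, 193–204.

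Jiang, H., Barber, R.F., Pananjady, A. and Xie, Y. (2026). Leave a window out: modifying the jackknife for predictive inference in time series. arXiv:2605.30292.

Oliveira, R.I., Orenstein, P., Ramos, T. and Romano, J.V. (2024). Split conformal prediction and non-exchangeable data. *J. Mach. Learn. Res.*, 25.

Rhee, C.-H. and Glynn, P.W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63, 1026–1043.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, Berlin.

Tikhomirov, A.N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.*, 25, 790–809.

Wilks, S.S. (1941). Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.*, 12, 91–96.

Zhai, P.S., Cheng, M. and Wu, W.B. (2026). Conformal coverage of time series: validity and inference. arXiv:2609.33868.
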